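# Efficient Regularization Parameter Selection for Penalized Empirical Likelihood with Many Weak Linear Moment Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The information criteria used to tune penalized empirical likelihood were derived for a fixed number of strong moment restrictions. With many weak restrictions, we show that they misjudge the Kullback–Leibler loss at first order. The AIC omits a term, and the criterion of Ando and Sueishi (2019) counts it twice. Either can miss the best candidate's loss by an arbitrarily large factor. We give a closed-form correction and prove that it is asymptotically loss efficient, provided that the best loss lies in a stated range. The results concern bounded linear moment functions, dimensions below a small power of the sample size, convex or nearly convex penalties, and an estimator with a vanishing random tie-breaking term. They allow heteroskedasticity, local misspecification, and more parameters than restrictions. With $r$ restrictions and model complexity $k=o(r)$, the concentration parameter need only exceed a constant multiple of $\sqrt{rk}$. No estimator is uniformly consistent at or below that order.

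**Keywords:** Asymptotic efficiency, Information criterion, Many weak moments, Variable selection.

## 1. Introduction

Applied work with instrumental variables often involves many possible regressors and many instruments, each of which is only slightly informative. The researcher must then decide how large a model the instruments can support.

Andrews and Lu (2001) and Hong, Preston, and Shum (2003) addressed this decision with analogs of the AIC and the BIC for GMM and empirical likelihood (EL). Penalized estimators replace their search over subsets by the choice of a regularization parameter. See Caner (2009) and Shi (2016) for GMM, and Leng and Tang (2012) and Chang, Tang, and Wu (2018) for penalized EL (PEL).

Ando and Sueishi (2019) derived the empirical likelihood information criterion (ELIC) for this choice. It applies an influence-function bias correction to a sample version of the Kullback–Leibler information criterion (KLIC). Their theorem holds the dimensions and the regularization parameter fixed, and it does not bound the loss of the selected estimator. They close by asking for a corrected AIC that reflects the number of parameters, the number of restrictions, and the amount of regularization.

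This paper gives such a criterion for linear moment restrictions and proves that it works. Under the conditions of Section 3, the selected estimator has asymptotically the same KLIC as the best candidate in hindsight. The correction matters when the number of restrictions is not small relative to the concentration parameter. The EL score then contains a degenerate U-statistic, whose variance the AIC ignores and the ELIC counts twice. We show that both criteria can be arbitrarily inefficient as a result. We also give lower bounds on the required strength of identification and on the excess loss of any selection rule.

Several earlier studies are related. Loss efficiency was established for linear smoothers by Li (1987), and for penalized regression and likelihood by Zhang, Li, and Tsai (2010) and Flynn, Hurvich, and Simonoff (2013). Bellec and Zhang (2021) and Bellec and Shen (2022) used derivatives of convex regression estimators to estimate their losses. To our knowledge, no loss efficiency theorem is available for PEL, even under strong identification. Donald, Imbens, and Newey (2009) choose the number of instruments for a fixed model, which is a different problem.

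Our correction uses the score variance estimator of Newey and Windmeijer (2009), who studied inference on a fixed number of unpenalized parameters; see also Kleibergen (2005). The double counting is an instance of the jackknife bias found by Efron and Stein (1981). For a fixed number of parameters, the role of $\sqrt r$ as an identification boundary is known from Chao and Swanson (2005) and Mikusheva and Sun (2022). The proof uses restricted convexity as in Loh and Wainwright (2015) and the Gaussian change of variables of Ramer (1974).

## 2. PEL Estimator and KLIC

The observations $y_1,\dots,y_n$ are i.i.d. with distribution $\mu$. The distribution and all dimensions may depend on $n$. The moment function is
$$m(y,\theta)=m_0(y)+M(y)\theta\in\mathbb R^r,\qquad \theta\in\Theta\subset\mathbb R^p .$$
This covers linear instrumental variable (IV) models and series approximations of nonparametric ones. We allow $p>r$, and no $\theta$ need satisfy $E[m(y_i,\theta)]=0$.

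The EL statistic is
$$\ell(\theta)=2\max_\lambda\sum_{i=1}^n\log\big(1-\lambda'm(y_i,\theta)\big),$$
with maximizer $\hat\lambda(\theta)$. For each $\kappa$ in a finite set $\mathcal K$, the PEL estimator $\hat\theta_\kappa\in\Theta$ is a stationary point of
$$\tfrac12\ell(\theta)+n\sum_{j=1}^p p_{\kappa j}(\theta_j)-\zeta'\theta. \tag{2.1}$$
Stationarity means that zero belongs to the subdifferential, so any interior local minimizer qualifies. The penalties $p_{\kappa j}$ are nonrandom.

The last term of (2.1) is an addition to the usual definition. It breaks ties, because the set of nonzero coefficients is a discontinuous function of data that may be discrete. We set
$$\zeta=n^{-1/4}\hat G'e_1+n^{-1/8}e_2,\qquad \hat G=n^{-1/2}\sum_{i=1}^nM(y_i),$$
where $e=(e_1',e_2')'\sim N(0,I_{r+p})$ is drawn once, independently of the data. Theorem 3.1(iii) shows that its effect on the loss vanishes.

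We evaluate $\theta$ by $2n$ times the KLIC between $\mu$ and the set of distributions that satisfy the restrictions at $\theta$. In dual form, this is
$$L(\theta)=2n\max_\lambda E\big[\log(1-\lambda'm(y_i,\theta))\big]. \tag{2.2}$$
The loss from using $\kappa$ is $L_\kappa=L(\hat\theta_\kappa)$. Ando and Sueishi (2019) start from the same KLIC but then insert the sample multiplier for $\lambda$. That gives a lower bound on (2.2), which can be negative. We keep the KLIC itself.

Write
$$g(\theta)=\sqrt n\,E[m(y_i,\theta)],\qquad G=\sqrt n\,E[M(y_i)],\qquad \Omega(\theta)=E[mm'].$$
In the region that matters, $L=g'\Omega^{-1}g+o(1)$. Define the $p\times p$ matrices $\mathcal I(\theta)=G'\Omega^{-1}G$ and $\Lambda(\theta)$, the latter by
$$u'\Lambda u=\operatorname{tr}\Big(\Omega^{-1}\big\{E[Muu'M']-E[Mum']\,\Omega^{-1}E[mu'M']\big\}\Big).$$
The matrix $\Lambda$ measures the noise in the Jacobian and is typically of order $r$.

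The proofs establish three approximations. The curvature of $\ell/2$ is close to $\mathcal I$. The score variance that enters the optimism of $\ell$ is close to $\mathcal I+\Lambda$. The outer product of the individual scores is close to $\mathcal I+2\Lambda$. Classical asymptotics do not distinguish these matrices.

## 3. Corrected Information Criterion

Each $p_{\kappa j}$ is assumed below to be smooth outside a finite set $\mathcal T_{\kappa j}$ that contains zero. Coordinate $j$ is *active* if $\hat\theta_{\kappa j}\notin\mathcal T_{\kappa j}$, and $q_\kappa$ is the number of active coordinates. For the Lasso and ridge penalties, these are the nonzero coefficients.

Let $\hat H_\kappa$ be the Hessian of (2.1) in the active coordinates, and let $M_\kappa$ consist of the active columns of $M$. With $\hat m_i=m(y_i,\hat\theta_\kappa)$, put
$$\hat D_\kappa=\frac1{\sqrt n}\sum_{i=1}^n\frac{M_\kappa(y_i)}{1-\hat\lambda(\hat\theta_\kappa)'\hat m_i},\qquad \hat\Omega_\kappa=\frac1n\sum_{i=1}^n\hat m_i\hat m_i'.$$
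The proposed criterion is
$$\mathrm{AIC}_C(\kappa)=\ell(\hat\theta_\kappa)-2(r-\hat d_\kappa),\qquad \hat d_\kappa=\operatorname{tr}\big(\hat H_\kappa^{-1}\hat D_\kappa'\hat\Omega_\kappa^{-1}\hat D_\kappa\big). \tag{3.1}$$
It requires no refitting and no estimate of the strength of identification. The AIC has $q_\kappa$ in place of $\hat d_\kappa$, and the BIC also has $\log n$ in place of 2.

Fix a maximal model size $s\le p$; the choice $s=p$ imposes no sparsity. A candidate is *admissible* if $\hat\theta_\kappa$ exists and has at most $s$ nonzero elements, and $\hat H_\kappa$ and $\hat\Omega_\kappa$ are positive definite. Let $\hat\kappa$ minimize (3.1) over the admissible candidates, and let $L^*$ be their smallest loss. Put
$$k=s\{1+\log(p/s)\},\qquad h=\log(2|\mathcal K|).$$

In the following conditions, $C_0$ is any constant, $\alpha>0$ is a sufficiently small absolute constant, and $c_0>0$ is sufficiently small given $C_0$.

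**(A.1)** $\Theta$ is convex and compact. For $\theta\in\Theta$, $\|\theta\|\le C_0$ and the eigenvalues of $\Omega(\theta)$ lie in $[1/C_0,C_0]$. For unit vectors $u$, $\|E[Muu'M']\|\le C_0$.

**(A.2)** $r$, $p$, and $\|(m_0(y_i),M(y_i))\|_F$ are at most $n^\alpha$.

**(A.3)** $\|Gu\|^2\ge\gamma\|u\|^2$ whenever $u$ has at most $2s$ nonzero elements. Moreover, $k\to\infty$ and $\sqrt{rk}+k\le c_0\gamma$.

**(A.4)** $p_{\kappa j}$ is twice continuously differentiable outside $\mathcal T_{\kappa j}$, and $np_{\kappa j}(t)+c_0\gamma t^2$ is convex on $\mathbb R$.

**(A.5)** $L^*\le c_0\bar\gamma$ with probability approaching one, where $\bar\gamma=\min(\gamma,n^{2\alpha})$.

The number $\gamma$ is a concentration parameter. It has order $n$ under strong identification, but (A.3) allows it to be much smaller than $r$. Different directions may be identified with different strengths. We write
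$$\omega=1+r/\gamma$$
for the factor by which weak moments inflate the estimation error.

Boundedness in (A.2) avoids the degeneracy of EL under misspecification described by Schennach (2007). Condition (A.4) covers the Lasso, ridge, and elastic net. It covers SCAD and the minimax concave penalty only when their concavity is small relative to $\gamma/n$. Condition (A.5) asks that one candidate fit reasonably well, and so restricts misspecification to be local.

**Theorem 3.1.** *Suppose that (A.1)–(A.5) hold.*

*(i) Let $\epsilon_n\to0$ be nonrandom with $\epsilon_n^2\ge k/(r+\gamma)$, and put $R_\kappa=\epsilon_n(L_\kappa+\omega q_\kappa)+\omega h/\epsilon_n$. There is a random variable $c_n$, not depending on $\kappa$, such that*
$$\mathrm{AIC}_C(\kappa)=L_\kappa+c_n+O_p(R_\kappa)$$
*uniformly over admissible $\kappa$ with $L_\kappa\le c_0\bar\gamma$.*

*(ii) If $\delta_n=\sqrt{h/s}+\sqrt{k/(r+\gamma)}\to0$, then*
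$$L_{\hat\kappa}-L^*=O_p\big(\delta_n(L^*+\omega s)\big).$$
*If also $\delta_n\omega s=o_p(L^*)$, then $L_{\hat\kappa}/L^*\to1$ in probability.*

*(iii) Suppose that a candidate in (i) also has an admissible solution with loss at most $c_0\bar\gamma$ when $\zeta=0$. Then the two losses differ by $o_p(1)$, uniformly in $\kappa$.*

All proofs are in the Appendix.

The theorem concerns realized losses, and the grid may contain $\exp(o(s))$ points. In the design of Appendix B, $\omega s$ is the order of the loss from estimating $s$ coefficients without shrinkage. Part (ii) gives efficiency when $L^*$ has this order, and also when it is smaller by any factor that is $o(1/\delta_n)$.

The next theorem identifies what the existing criteria estimate. Let $\Lambda_\kappa$ be the active block of $\Lambda(\hat\theta_\kappa)$, and put $t_\kappa=\operatorname{tr}(\hat H_\kappa^{-1}\Lambda_\kappa)$. In computing the ELIC, the linear term of (2.1) is treated as part of the penalty.

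**Theorem 3.2.** *(i) Under the conditions of Theorem 3.1(i), and with the same uniformity,*
$$\mathrm{ELIC}(\kappa)=L_\kappa+2t_\kappa+c_n+O_p(R_\kappa).$$
*For the Lasso penalty,*
$$\mathrm{AIC}(\kappa)=L_\kappa-2t_\kappa+c_n+O_p(R_\kappa).$$

*(ii) For every $A<\infty$, there are correctly specified IV models and two ridge penalties, satisfying (A.1)–(A.5), for which $L_{\hat\kappa}/L^*\to1$ in probability while the ELIC selects a loss above $AL^*$ with probability approaching one. The same holds for the AIC and the BIC with two Lasso penalties.*

For the Lasso, the correct criterion is thus the midpoint of the AIC and the ELIC, up to the remainder. With fixed dimensions and strong identification, $t_\kappa$ has order $1/n$, so there is no conflict with the theorem of Ando and Sueishi (2019).

We finally give lower bounds. Let $\mathcal D_n$ be the class of correctly specified models in which $\Theta$ is the unit ball, the true value $\theta_0$ has at most $s$ nonzero elements, and (A.1) with $C_0=3$, (A.2), and the first sentence of (A.3) hold.

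**Theorem 3.3.** *Suppose that $1\le r,p,\gamma\le n^{\alpha/2}$, $k\to\infty$, and $k=o(r)$. There is a constant $c>0$ such that the following hold for large $n$.*

*(i) For every estimator $\tilde\theta$, some member of $\mathcal D_n$ has*
$$\Pr\big(\|\tilde\theta-\theta_0\|^2\ge c\min\{1,\omega k/\gamma\}\big)\ge1/2 .$$

*(ii) Suppose also that $p=s$, $r\ge s^2$, $\gamma/\sqrt{rs}\to\infty$, $|\mathcal K|\to\infty$, and $h=o(s)$. There are convex penalties such that every selection rule $\tilde\kappa$ has*
$$\Pr\big(L_{\tilde\kappa}-L^*\ge c\,\omega\sqrt{sh}\big)\ge1/2$$
*at some member of $\mathcal D_n$ for which (A.1)–(A.5) hold and $L^*$ has order $\omega s$.*

By part (i), uniform consistency requires $\gamma/\sqrt{rk}\to\infty$ when $k=o(r)$. Condition (A.3) covers that whole range, and also large constant values of the ratio. In the setting of part (ii), Theorem 3.1 gives the matching upper bound $O_p(\omega\sqrt{sh})$.

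Some questions remain open. The correction (3.1) accounts for many moments; unlike that of Hurvich and Tsai (1989), it is not exactly unbiased in finite samples. We have not optimized $\alpha$. Nonlinear moment functions and strongly concave penalties are not covered.

## Appendix

### A. Proof of Theorem 3.1

Constants $C$ and $c$ depend only on $C_0$. Put $a=n^\alpha$ and $\rho=\sqrt{rk}+k$. Since $k\le p\le a$, we have $\rho\le c_0\bar\gamma$ for large $n$.

The symbol $\eta$ denotes $a^Dn^{-1/2}$, where the absolute constant $D$ may change between appearances. We take $\alpha$ so small that $n^{3/8}\eta\to0$ in each of these finitely many appearances. We choose $c_1$ small, and then $c_0$ small relative to $c_1$. Let
$$\mathcal R=\{\theta\in\Theta:\ \|\theta\|_0\le s,\ \|g(\theta)\|^2\le c_1\bar\gamma\}.$$
The derivative in direction $u$ is written $\partial_u$.

**Step 1: A Gaussian version of the problem.** Let $\phi=\operatorname{vec}(m_0,M)\in\mathbb R^N$ and $\Sigma=E[\phi\phi']$. Choose $\nu$ with $\Sigma^{1/2}\nu=\sqrt nE[\phi]$. Put
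$$F(\theta)=\Sigma^{1/2}\big((1,\theta')'\otimes I_r\big),\qquad F_u=\partial_uF.$$
Then $F'F=\Omega$, $F'\nu=g$, $F_u'\nu=Gu$, and $\|F_u\|\le C\|u\|$. Let $F^+=\Omega^{-1}F'$ and $P=FF^+$, a projection of rank $r$. For $\xi\sim N(0,I_N)$, define
$$Y=\nu+\xi,\qquad J(\theta)=Y'PY,\qquad L_0(\theta)=\nu'P\nu=g'\Omega^{-1}g.$$

Put $U=F_uF^+$ and $B=(I-P)U$. Differentiation gives
$$\partial_uP=B+B',\qquad \tfrac12\partial_u^2J=\|B'Y\|^2-\|BY\|^2-2Y'BUY. \tag{S.1}$$
The ranges of $B$ and $B'$ are orthogonal, $\operatorname{tr}(BU)=0$, and $\|B\|_F^2=u'\Lambda u$. Moreover,
$$P\nu=F^{+\prime}g,\qquad U\nu=F_u\Omega^{-1}g,\qquad B'\nu=F^{+\prime}(Gu-F_u'F^{+\prime}g). \tag{S.2}$$
Define the symmetric matrix $V(\theta)$ by $u'Vu=\|B'Y\|^2$.

For $\|\lambda\|\le a^2$, Taylor's theorem gives
$$nE[\log(1+n^{-1/2}\lambda'm)]=\lambda'g-\tfrac12\lambda'\Omega\lambda+O(\eta).$$
By concavity, $L=L_0+O(\eta)$ when $\|g\|\le a$. When $\|g\|>a$, the choice $\lambda=ag/(C_0\|g\|)$ gives $L\ge a^2/C_0-O(\eta)$. Hence every admissible estimate with loss at most $c_0\bar\gamma$ lies in $\mathcal R$. By (A.5), $\mathcal R$ is not empty. Let $\theta_\circ$ minimize $\|g\|$ on $\mathcal R$, and put $P_\circ=P(\theta_\circ)$.

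**Step 2: Uniform bounds.** Call $(\theta,u)$ *sparse* if $\theta\in\Theta$ and both vectors are supported on one set of at most $2s$ coordinates. Let $\mathcal E$ be the set of $\xi$ such that
$$|\xi'Q\xi-\operatorname{tr}Q|\le C\rho,\qquad |\xi'Q\nu|+|\nu'Q\xi|\le C\sqrt k\,(\|g\|+\|Gu\|) \tag{S.3}$$
for all sparse pairs with $\|u\|=1$ and all $Q\in\{P,B'B,BB',BU\}$. The term $\|Gu\|$ is omitted when $Q=P$. We claim that $\Pr(\xi\in\mathcal E)\to1$.

We use the following chaining bound (Dirksen 2015, Theorem 3.5, with Dudley's entropy estimate). Suppose that a continuous process on a subset of the ball of radius $C$ in $\mathbb R^d$ satisfies
$$\Pr\big(|Z_t-Z_{\bar t}|>\|t-\bar t\|(A_1\sqrt x+A_2x)\big)\le2\exp(-x)$$
for all $x>0$. Then, for $x\ge1$, its oscillation is at most $C\{A_1\sqrt{d+x}+A_2(d+x)\}$ with probability at least $1-\exp(-x)$.

Fix a support. Each $Q$ has rank at most $r$, and is bounded and Lipschitz in $(\theta,u)$ in operator norm. By the Hanson–Wright inequality, the centered quadratic forms satisfy the hypothesis with $A_1=C\sqrt r$ and $A_2=C$.

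By (S.2), $Q\nu$ and $Q'\nu$ have the form $W_1g+W_2Gu$, with bounded Lipschitz matrices $W_i(\theta,u)$. Both $g$ and $Gu$ lie in a fixed subspace of dimension at most $2s+1$. We apply the chaining bound to $\xi'W_iv$, with $v$ a unit vector in that subspace, $A_1=C$, and $A_2=0$.

In each case $d\le Cs$, and the value at a single index obeys the same tail bound. There are at most $\exp(2k)$ maximal supports, so taking $x=3k$ proves the claim.

Now let $\xi\in\mathcal E$, let $(\theta,u)$ be sparse, and put
$$\Delta(u)=(\|g\|+\sqrt k)\|Gu\|\|u\|+(\|g\|^2+\rho)\|u\|^2.$$
Substitute $Y=\nu+\xi$ and use (S.1)–(S.3). Up to errors of at most $C\Delta(u)$,
$$\begin{aligned}
u'Vu&\approx u'(\mathcal I+\Lambda)u, & \|\partial_uP\,Y\|^2&\approx u'(\mathcal I+2\Lambda)u,\\
\tfrac12\partial_u^2J&\approx u'\mathcal Iu, & (\partial_uP\,Y)'\partial_uP(Y+\nu)&\approx2u'(\mathcal I+\Lambda)u.
\end{aligned} \tag{S.4}$$
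If $\|g\|^2\le c_1\bar\gamma$, then $\Delta(u)\le C\sqrt{c_1}\|Gu\|^2$. In that case,
$$\begin{gathered}
\tfrac12\partial_u^2J-2c_0\gamma\|u\|^2\ge c\|Gu\|^2,\\
\|\partial_uP\,\xi\|^2+\|\partial_uP\,\nu\|^2+\|\partial_uP\|_F^2\le C\omega\|Gu\|^2.
\end{gathered} \tag{S.5}$$
In particular, (S.5) holds along the segment between any two points of $\mathcal R$, with $u$ their difference.

We also need to sum the errors in (S.4). Let $\theta\in\mathcal R$, and let $H\succeq cG'G$ be a matrix on $q$ of its nonzero coordinates. Let $u_1,\dots,u_q$ be the columns of $H^{-1/2}$, padded with zeros. Then $\|Gu_l\|\le C$ and $\|u_l\|\le C\gamma^{-1/2}$. With $\epsilon_0=\sqrt{k/(\omega\gamma)}\le\epsilon_n$,
$$\sum_l\Delta(u_l)\le Cq\left(\frac{\|g\|+\sqrt k}{\sqrt\gamma}+\frac{\|g\|^2+\rho}{\gamma}\right)\le C\epsilon_0(L_0+\omega q). \tag{S.6}$$
The last inequality uses $q\le k$, $\sqrt{k/\gamma}=\epsilon_0\sqrt\omega$, $k/\gamma\le C\epsilon_0$, and $\rho/\gamma\le2\epsilon_0\omega$.

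**Step 3: The criterion in the Gaussian problem.** We use an exponential form of Stein's identity.

**Lemma A.1.** *Let $X:\mathcal S\to\mathbb R^N$ be Lipschitz with constant $b$ on a measurable set $\mathcal S\subset\mathbb R^N$. Let $\nabla X$ be the derivative of a $b$-Lipschitz extension. For $0<t\le1/(2b)$ and $x>0$,*
$$\Pr\Big(\xi\in\mathcal S,\ |\xi'X-\operatorname{tr}\nabla X|>t\big(\|X\|^2+\|\nabla X\|_F^2\big)+x/t\Big)\le2\exp(-x).$$

*Proof.* The map $\xi\mapsto\xi-tX$ is injective on $\mathcal S$, and its image has Gaussian measure at most one. The area formula gives
$$E\big[1_{\mathcal S}\det(I-t\nabla X)\exp(t\xi'X-t^2\|X\|^2/2)\big]\le1.$$
The series for the logarithm gives $\log\det(I-t\nabla X)\ge-t\operatorname{tr}\nabla X-t^2\|\nabla X\|_F^2$. Apply Markov's inequality, and repeat with $-X$. ∎

Fix $\kappa$, and replace $\ell$ by $J$ and $\zeta$ by any nonrandom vector in (2.1). Let $\mathcal S$ be the set of $\xi\in\mathcal E$ for which this objective has a stationary point in $\mathcal R$. It is closed.

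Take $\xi_1,\xi_2\in\mathcal S$ with such points $\theta_1,\theta_2$, and put $u=\theta_2-\theta_1$. Subtracting the first-order conditions and using (A.4) and (S.5) gives
$$c\|Gu\|^2\le\tfrac12\big|(Y_1+Y_2)'\partial_uP(\theta_2)(\xi_2-\xi_1)\big|\le C\sqrt\omega\,\|Gu\|\,\|\xi_2-\xi_1\|.$$
Thus the stationary point $\theta(\xi)$ is unique in $\mathcal R$, and $\|Gu\|\le C\sqrt\omega\|\xi_2-\xi_1\|$. Evaluate all functions at $\theta(\xi)$, and define
$$X(\xi)=(P-P_\circ)\xi+2P\nu.$$
Then
$$\xi'X=J-L_0-\xi'P_\circ\xi.$$
Integrating (S.5) along segments shows that $X$ is $C\omega$-Lipschitz on $\mathcal S$. Since $\|G(\theta-\theta_\circ)\|\le2\|g(\theta)\|$, it also shows that
$$\|X\|^2+\|P-P_\circ\|_F^2\le C\omega L_0.$$

The derivative of a Lipschitz function vanishes almost everywhere on each of its level sets. Hence the inactive coordinates of $\theta(\xi)$ have zero derivative almost everywhere on $\mathcal S$. For the same reason, the first-order equations of the active coordinates may be differentiated almost everywhere.

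Let $H$ be the active Hessian, of size $q$. By (S.5), $H\succeq cG'G$ on the active coordinates. With $u_l$ as in (S.6), differentiation gives
$$\nabla X=P-P_\circ-\sum_{l=1}^q\partial_{u_l}P(Y+\nu)\,(\partial_{u_l}P\,Y)'.$$
The sum has rank at most $q$. Its operator norm is at most $C\omega$, because $X$ is $C\omega$-Lipschitz. Therefore $\|\nabla X\|_F^2\le C\omega(L_0+\omega q)$. Since $\operatorname{tr}(P-P_\circ)=0$, (S.4) and (S.6) give
$$|\operatorname{tr}\nabla X+2\operatorname{tr}(H^{-1}V)|\le C\epsilon_n(L_0+\omega q),$$
where $V$ is restricted to the active coordinates.

Apply Lemma A.1 with $t=c\epsilon_n/\omega$. The probability that $\xi\in\mathcal S$ and the inequality
$$\big|J+2\operatorname{tr}(H^{-1}V)-L_0-\xi'P_\circ\xi\big|\le C\{\epsilon_n(L_0+\omega q)+\omega x/\epsilon_n\} \tag{S.7}$$
fails is at most $2\exp(-x)$. The constants do not depend on $\kappa$ or on the linear term.

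**Step 4: Approximation of the EL statistic.** Zhai (2018, Theorem 1.1) proved the following. For centered i.i.d. vectors in $\mathbb R^N$ of norm at most $b$, the normalized sum is within $5\sqrt N\,b(1+\log n)/\sqrt n$ of the Gaussian law with the same covariance, in quadratic Wasserstein distance.

We may therefore couple $n^{-1/2}\sum_i(\phi_i-E[\phi])$ with such a Gaussian vector $Z$. Take an independent $\xi_0\sim N(0,1)$. Since $Z+\xi_0E[\phi]\sim N(0,\Sigma)$, we may write it as $\Sigma^{1/2}\xi$. The vector $e$ is independent of all these variables.

Put
$$f_n(\theta,\lambda)=\sum_i\log\big(1+n^{-1/2}\lambda'm(y_i,\theta)\big),\qquad f_0(\theta,\lambda)=\lambda'F'\xi-\tfrac12\lambda'\Omega\lambda.$$
By the coupling, Chebyshev's inequality for the second moments of $\phi_i$, and Taylor's theorem, there is an event $\mathcal G$, not involving $e$ and with probability approaching one, on which the following hold. First, $\xi\in\mathcal E$, $\|\xi\|+|\xi_0|\le Ca$, and $\|\hat G-G\|\le a^2$. Second, the sample second moments of $\phi_i$ are within $\eta$ of $\Sigma$. Third,
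$$f_n=(1-\xi_0/\sqrt n)\lambda'g+f_0+\mathrm{rem} \tag{S.8}$$
on $\Theta\times\{\|\lambda\|\le a^2\}$, where the remainder and its first two derivatives are at most $\eta$. We work on $\mathcal G$ from now on.

Suppose that $\|g(\theta)\|\le a$, and put $\|u\|_*=\|Gu\|+\|u\|$. The function $\lambda'g+f_0$ has maximum $J/2$ at $\lambda_Y=F^+Y$, and $\|\lambda_Y\|\le Ca$. Strong concavity and implicit differentiation show that the maximizer $\lambda_n$ of $f_n$ satisfies
$$\|\lambda_n-\lambda_Y\|\le\eta,\qquad \|\partial_u\lambda_n-\partial_u\lambda_Y\|\le\eta\|u\|_*. \tag{S.9}$$
Thus $\ell=J+O(\eta)$. The envelope theorem gives
$$\tfrac12\nabla(J-\ell)=G'b_1+b_2,\qquad \|b_i\|\le\eta,\qquad \|\partial_ub_i\|\le\eta\|u\|_*, \tag{S.10}$$
where
$$b_1=\lambda_Y-(1-\xi_0/\sqrt n)\lambda_n,\qquad b_2=\partial_\theta f_0(\theta,\lambda_Y)-\partial_\theta(f_0+\mathrm{rem})(\theta,\lambda_n).$$
In particular, $|\partial_u^2(J-\ell)|\le\eta\|u\|_*^2$. Hence the first inequality of (S.5) also holds for $\ell$.

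Expanding the weights in $\hat D_\kappa$ gives
$$\hat D_\kappa u=F_u'(I-P)Y+O(\eta\|u\|_*),\qquad \hat\Omega_\kappa=\Omega+O(\eta).$$
Consequently $u'\hat D_\kappa'\hat\Omega_\kappa^{-1}\hat D_\kappa u=u'Vu+O(\eta\|u\|_*^2)$. For $\hat\theta_\kappa\in\mathcal R$, we also have $\hat H_\kappa=H^{1/2}(I+O(\eta))H^{1/2}$. Therefore
$$\hat d_\kappa=\operatorname{tr}(H^{-1}V)+O(\eta), \tag{S.11}$$
with $H$ and $V$ evaluated at $\hat\theta_\kappa$.

**Step 5: Transfer to the PEL estimator.** Condition on everything except $e$. Let $\mathcal Z_\kappa$ be the set of $e$ with $\|e\|\le a$ for which (2.1) has a stationary point in $\mathcal R$. As in Step 3, this point is unique. The points for $e,\bar e\in\mathcal Z_\kappa$ differ by a vector $u$ with
$$\|Gu\|\le Cn^{-1/8}\|e-\bar e\|. \tag{S.12}$$

By (S.10), this point is *exactly* a stationary point of the Gaussian problem whose linear term is $n^{-1/4}G'e_1^*+n^{-1/8}e_2^*$, where
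$$e_1^*=e_1+n^{1/4}b_1,\qquad e_2^*=e_2+n^{1/8}b_2+n^{-1/8}(\hat G-G)'e_1.$$
By (S.10) and (S.12), the map $e\mapsto e^*-e$ has supremum norm and Lipschitz constant at most $n^{3/8}\eta=o(1/a)$ on $\mathcal Z_\kappa$. Hence $e\mapsto e^*$ is injective. Its Jacobian determinant is $1+o(1)$, and so is the ratio of the Gaussian densities at $e^*$ and $e$. For large $n$, the area formula gives
$$\Pr(e\in\mathcal Z_\kappa,\ e^*\in\mathcal B)\le2\Pr(e\in\mathcal B)$$
for every measurable $\mathcal B$.

Take $\mathcal B=\mathcal B_\kappa(\xi)$ to be the set of $e$ for which the Gaussian problem with linear term $n^{-1/4}G'e_1+n^{-1/8}e_2$ has a stationary point in $\mathcal R$ that violates (S.7). For each fixed $e$, this linear term is nonrandom. Step 3 and Fubini's theorem therefore give
$$\Pr(\xi\in\mathcal E,\ e\in\mathcal B_\kappa(\xi))\le2\exp(-x).$$

Since $\Pr(\|e\|\le a)\to1$, (S.7) holds at every $\hat\theta_\kappa\in\mathcal R$ with probability at least $1-4|\mathcal K|\exp(-x)-o(1)$. Take $x$ to be a large multiple of $h$, and use (S.11), $\ell=J+O(\eta)$, and $L=L_0+O(\eta)$. This proves the expansion in part (i) for all estimates in $\mathcal R$, with $c_n=\xi'P_\circ\xi-2r$.

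For part (iii), take $\bar e=0$ in (S.12). The two values of $L_0$ differ by at most $Ca^3n^{-1/8}=o(1)$.

**Step 6: Distant candidates are not selected.** Let $\hat\theta_\kappa\notin\mathcal R$ be admissible. If $\|g\|\le a$, then (S.3) gives
$$\ell-r\ge\|g\|^2/(2C_0)-C\rho\ge c_1\bar\gamma/(3C_0).$$
If $\|g\|>a$, insert $\lambda=ag/(C_0\|g\|)$ in (S.8). Since $\|F'\xi\|^2\le C(r+\rho)\le Ca$, we obtain $\ell\ge a^2/(2C_0)$, and the same lower bound follows. As $\hat d_\kappa\ge0$, in both cases
$$\mathrm{AIC}_C(\kappa)+r\ge c_1\bar\gamma/(3C_0).$$

For the best candidate, (S.3) gives $\ell-r\le C(L^*+\rho)$, while (S.5) and (S.11) give $\hat d_\kappa\le C\omega s\le C\rho$. Its value of $\mathrm{AIC}_C+r$ is thus at most $Cc_0\bar\gamma$. Hence $\hat\theta_{\hat\kappa}\in\mathcal R$ with probability approaching one.

Apply the expansion with $\epsilon_n=\delta_n$ to the selected and the best candidates. Since $h/\delta_n\le\delta_ns$,
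$$L_{\hat\kappa}-L^*\le O_p(\delta_n)(L_{\hat\kappa}+L^*+\omega s).$$
Rearranging proves part (ii). ∎

### B. Proof of Theorem 3.2

**Part (i).** The ELIC is $\ell(\hat\theta_\kappa)-2\hat b_\kappa$, where
$$\hat b_\kappa=-\sum_i(\varphi_i-\bar\varphi)'\mathcal H^{-1}(\varphi_i-\bar\varphi).$$
Here $\varphi_i$ is the gradient of $\log(1-\lambda'm(y_i,\theta))$ in the active coordinates and $\lambda$, and $\mathcal H$ is the Hessian of the penalized saddle function. This is the formula of Ando and Sueishi (2019), because the first-order conditions make their $\psi_i$ equal to $\varphi_i-\bar\varphi$.

The $\lambda$ block of $\mathcal H$ is $-\sum_i\varphi_{\lambda i}\varphi_{\lambda i}'$, and its Schur complement is $\hat H_\kappa$. Block inversion gives the exact identity
$$\hat b_\kappa=r-\operatorname{tr}(\hat H_\kappa^{-1}\hat S),\qquad \hat S=\sum_i(\sigma_i-\bar\sigma)(\sigma_i-\bar\sigma)',$$
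where $\sigma_i$ is the total derivative of $\log(1-\hat\lambda(\theta)'m(y_i,\theta))$ in the active coordinates.

By (S.9),
$$\sum_i(\sigma_i'u)^2=\|F\partial_u\lambda_Y+F_u\lambda_Y\|^2+O(\eta\|u\|_*^2).$$
The leading term equals $\|\partial_uP\,Y\|^2$, because $F\lambda_Y=PY$. The centering term is $n(\bar\sigma'u)^2=(\partial_u\ell)^2/(4n)=O(\eta\|u\|_*^2)$.

Now sum (S.4) over the columns $u_l$ of $\hat H_\kappa^{-1/2}$, and use (S.6). This gives
$$\operatorname{tr}(\hat H_\kappa^{-1}\hat S)=\hat d_\kappa+t_\kappa+O(R_\kappa).$$
For the Lasso, $q_\kappa=\sum_l\frac12\partial_{u_l}^2\ell$, and the same argument gives $q_\kappa=\hat d_\kappa-t_\kappa+O(R_\kappa)$. Theorem 3.1(i) completes the proof.

**Part (ii).** We use the following design here and in Appendix C. The instrument $z$ is $\sqrt r$ times a uniformly chosen coordinate vector of $\mathbb R^r$, and
$$w=z'\Pi\theta_0+\varepsilon_0,\qquad x=\Pi'z+\varepsilon,\qquad m=z(w-x'\theta).$$
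The $p+1$ errors are independent of $z$ and of each other. Each is standard normal conditioned on $[-\log n,\log n]$. The set $\Theta$ is the unit ball.

Then $G=-\sqrt n\Pi$. When $\|G\|\le a$, direct calculation gives
$$\Omega(\theta)=(1+\|\theta\|^2)I+O(\eta),$$
and $\Lambda(\theta)=r(I+o(1))$ as $\theta\to0$. Conditions (A.1) and (A.2) then hold if $r,p\le n^{\alpha/2}$.

Take
$$s=p=\lfloor n^{\alpha/10}\rfloor,\qquad r=p^5,\qquad \gamma=p^4,\qquad G'G=\operatorname{diag}(p^5,p^4,\dots,p^4).$$
Then $\rho\sim p^3=o(\gamma)$ and $\omega\sim p$. The estimators are the global minimizers of (2.1) on $\Theta$.

*Ridge.* Let $\theta_0=(\sqrt{\beta/p},0,\dots,0)'$ and $np_{\kappa j}(t)=\tau\gamma t^2/2$, with constants $\beta>0$ and $\tau\ge0$.

Since $P(\theta_0)\nu=0$, the score $\sigma=\frac12\nabla J(\theta_0)$ is $N(0,V)$ given $(I-P(\theta_0))Y$. By (S.4), $V=(1+o(1))(G'G+rI)$ as quadratic forms. Hence
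$$\sigma_1^2=O_p(p^5),\qquad \sum_{j\ge2}\sigma_j^2=(1+o_p(1))p^6.$$

Twice the objective is $r+O_p(p^3)$ at $\theta_0$. By Step 6, it exceeds $r$ by a constant multiple of $p^4$ outside $\mathcal R$. On the convex set $\mathcal R$, the objective is strongly convex in the norm $\|Gu\|$, and its gradient at $\theta_0$ has dual norm $O_p(p)$. The minimizer is therefore interior, and $v=(G'G)^{1/2}(\hat\theta_\kappa-\theta_0)$ is $O_p(p)$.

By (S.4) and (S.10), the Hessian of $\ell/2$ is $(1+o_p(1))G'G$ between $\theta_0$ and $\hat\theta_\kappa$. The first-order condition gives
$$v=-\big(I+\tau\gamma(G'G)^{-1}\big)^{-1}(G'G)^{-1/2}(\sigma+\tau\gamma\theta_0)+o_p(p).$$
All coordinates are active almost surely, because $\zeta$ has a density. It follows that, in probability,
$$L_\kappa/p^2\to\beta\tau^2+(1+\tau)^{-2},\qquad t_\kappa/p^2\to(1+\tau)^{-1}. \tag{S.13}$$
Thus (A.5) holds and Theorem 3.1(ii) gives efficiency of $\mathrm{AIC}_C$. With $\epsilon_n=p^{-1/2}$, we have $R_\kappa=o_p(p^2)$.

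For $T>4$, take $\beta=T^{-12}$ and $\tau\in\{T^3,T^4\}$. The limit of $(L_\kappa+2t_\kappa)/p^2$ is at least $T^{-3}$ at the first value and at most $4T^{-4}$ at the second. So the ELIC selects the second. The limiting losses are at most $2T^{-6}$ and at least $T^{-4}$, respectively. Their ratio is at least $T^2/2$, which is arbitrarily large.

*Lasso.* Let $\theta_0=(\sqrt{\beta/p^3},0,\dots,0)'$ with $0<\beta<1$, and let $p_{\kappa j}(t)=\kappa|t|$ with $\kappa\in\{0,1\}$. For $\kappa=0$, the preceding argument gives (S.13) with $\tau=0$. For $\kappa=1$, the estimate is zero, since $\nabla\ell$ and $\zeta$ are $o_p(n)$ uniformly on $\Theta$. Its loss is $(1+o(1))\beta p^2$.

The limits of $(\mathrm{AIC}-c_n)/p^2$ are therefore $-1$ and $\beta$. The AIC selects $\kappa=0$, and the loss ratio tends to $1/\beta$. The BIC changes the comparison by at most $p\log n=o(p^2)$, so it makes the same choice. Theorem 3.1(ii) again gives efficiency of $\mathrm{AIC}_C$. ∎

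### C. Proof of Theorem 3.3

Use the design of Appendix B. In the spirit of Chamberlain and Imbens (2004), draw the entries of $G$ independently from $N(0,2\gamma/r)$. Standard bounds on the singular values of Gaussian matrices, with a union bound over supports, give
$$\|Gu\|^2=2\gamma\|u\|^2\big(1+O(\sqrt{k/r})\big) \tag{S.14}$$
for all $2s$-sparse $u$, and $\|G\|\le a$, with probability approaching one. On this event, the model belongs to $\mathcal D_n$ for every $s$-sparse $\theta_0\in\Theta$. Removing the truncation of the errors changes the law of the sample by $o(1)$ in total variation, so we compute with normal errors.

Condition on the instruments. With probability approaching one, each of the $r$ groups that they define has size $n_j\le2n/r$. The normalized group sums $(\bar w_j,\bar x_j)$ are sufficient and independent. With $\beta_j=2\gamma n_j/n$, integrating out $G$ gives $\bar x_j\sim N(0,(1+\beta_j)I)$ and
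$$\bar w_j\mid\bar x_j\sim N\left(\frac{\beta_j}{1+\beta_j}\theta_0'\bar x_j,\ 1+\frac{\beta_j}{1+\beta_j}\|\theta_0\|^2\right).$$
The Kullback–Leibler divergence of this law from the one with $\theta_0=0$ is at most
$$\sum_j\frac{\beta_j^2}{1+\beta_j}\|\theta_0\|^2\le\frac{16\gamma}{\omega}\|\theta_0\|^2.$$

The Varshamov–Gilbert bounds (Massart 2007, Lemmas 4.7 and 4.10) supply at least $\exp(ck)$ unit vectors $v_j$ that are $s$-sparse and have pairwise inner products at most $3/4$. Take $N_0\to\infty$ of them. Let $\theta_0=tv_j$, with $j$ uniformly distributed and
$$t^2=\min\{1/4,\ \omega\log N_0/(64\gamma)\}.$$
The information about $j$ is at most $\frac14\log N_0$. By Fano's inequality, every rule misidentifies $j$ with probability at least $3/4-o(1)$. Hence, for large $n$, it does so with probability at least $2/3$ for some fixed $j$ and some fixed $G$ in the event above.

For part (i), use all the vectors, and identify $j$ by the point $tv_j$ nearest to $\tilde\theta$. An error implies $\|\tilde\theta-\theta_0\|^2\ge t^2/8$.

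For part (ii), take $N_0=|\mathcal K|$ and $T^2=\omega s/\gamma\to0$. Let $p_{\kappa l}(\theta_l)=|\theta_l-Tv_{\kappa l}|$. As in the Lasso example, $\hat\theta_\kappa=Tv_\kappa$ for all $\kappa$ with probability approaching one. Since $r\ge s^2$, (S.14) gives
$$L_\kappa=\frac{2\gamma}{1+T^2}\|Tv_\kappa-tv_j\|^2\big(1+O(s^{-1/2})\big)+o(1).$$
Because $t/T\to0$, all these losses have order $\omega s$, and (A.5) holds. For $\kappa\ne j$,
$$\|Tv_\kappa-tv_j\|^2\ge(T-t)^2+tT/2.$$
Such a choice has excess loss at least $c\gamma tT-C\omega\sqrt s$. Since $\gamma tT$ has order $\omega\sqrt{sh}$ and $h\to\infty$, the result follows. ∎
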